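# Rescaling posterior draws when the information matrix is singular: a sharp threshold at corank two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Yu (2023) estimate a marginal likelihood by reparameterizing posterior draws, rescaling them linearly, and using them as importance samples for power posteriors. Their theory requires a nonsingular information matrix. We determine how far this requirement can be relaxed. We consider smooth models on a compact parameter space, identified to finite order, whose log-likelihood ratio is comparable to its population version. The sample size is $n$, the information matrix has corank $r$, and draws are independent.

For $r\ge1$, the error of their thermodynamic integration estimator grows polynomially in $n$ when at most $n^{r/4-\varepsilon}$ posterior draws are used. For $r\le2$, a model-dependent reparameterization and a diagonal rescaling restore valid importance sampling at every power in $[1/n,1]$. The number of draws need only diverge when $r\le1$ and outgrow $\ln n$ when $r=2$, and the logarithm cannot be removed. For $r\ge3$, we construct Gaussian models that require $n^{(r-2)/4-\varepsilon}$ draws at powers of order $1/n$. This holds for every affine map and every locally uniformly $C^2$ change of coordinates chosen independently of the draws. A matching upper bound shows that $(r-2)/4$ is the exact worst-case exponent at these powers.

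*JEL classification:* C11, C15

*Keywords:* Marginal likelihood; Power posteriors; Importance sampling; Singular information; Newton polygon

## 1. Introduction

Bayes factors are ratios of marginal likelihoods, so Bayesian model comparison depends on computing integrals over the parameter space. Thermodynamic integration (TI; Friel and Pettitt, 2008) and steppingstone sampling (SS; Xie et al., 2011) do this by simulating power posteriors, in which the likelihood carries an exponent $b\in[0,1]$.

Li, Wang and Yu (2023, LWY hereafter) observed that one posterior simulation can replace this sequence of simulations. They reparameterize the posterior draws, spread them out by the factor $b^{-1/2}$, and correct with importance weights. Prior draws take over when $b\le1/n$. The factor $b^{-1/2}$ comes from a Bernstein–von Mises (BvM) theorem for power posteriors, which assumes a positive definite information matrix.

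Many identified models violate that assumption, often at the null hypothesis of interest. See Sargan (1983), Lee and Chesher (1986), Rotnitzky et al. (2000) and Dovonon and Renault (2013). Importance sampling does not itself need normality, so one might hope that a better reparameterization and a better linear map always repair the method.

We show that whether a repair is always available depends on the corank $r$ of the information matrix, that is, its number of zero eigenvalues. The table gives the worst-case number of posterior draws needed by the best rescaling scheme at $b\asymp1/n$. The models are those of Assumptions 1–3 and the schemes are those of Definition 3.1.

| Corank | Order of the number of draws |
|---|---|
| $r\le1$ | $1$ |
| $r=2$ | $\ln n$ |
| $r\ge3$ | $n^{(r-2)/4}$, up to a factor $n^{\varepsilon}$ |

In the first two rows the same budget works at every $b\in[1/n,1]$. Our upper bounds use maps built from the population model. Our lower bounds hold even for a user who knows that model. In the examples for the last row, SS with exact power posterior draws needs only polylogarithmically many draws.

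Several lines of work are close to ours. Ray et al. (2026) extend the BvM theorem to data-dependent powers with $1/n\ll b\ll1$, still under nonsingular information. Watanabe (2009) gives the asymptotics of the marginal likelihood in singular models. Athreya and Hwang (2010), Bras (2022) and Ievlev (2026) use anisotropic dilations to obtain limit laws and Laplace asymptotics at degenerate minima, under conditions on a limiting profile. Our question is instead the simulation cost of the best choice of coordinates and dilation.

The geometric origin of the threshold is due to Varchenko (1976). Coordinates adapted to a degenerate critical point always exist in two variables and may fail to exist in three. For $r=2$ we use the refinement of Greenblatt (2009); see also Ikromov and Müller (2011). To our knowledge, the consequences for importance sampling, the lower bound over data-dependent coordinates, and the exponent $(r-2)/4$ are new.

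Section 2 recalls the LWY method and Section 3 generalizes it. Section 4 states the results, Section 5 illustrates them, and Section 6 lists their limits. All theorems are proved in the appendix.

We write $\mathcal L_n(\theta)=\ln p(\mathbf y|\theta)$ for $\theta\in\Theta\subset\mathbb R^q$, and vol for Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change between occurrences. Limits are taken as $n\to\infty$ with the model fixed. Powers, grids and numbers of draws are nonrandom and may depend on $n$. Convergence in probability refers jointly to the data and the draws, and the draws are independent given the data.

## 2. Review of marginal likelihood estimation by rescaling

### 2.1. TI-LWY algorithm

For a prior density $p(\theta)$, the power posterior and its normalizing constant are

$$p(\theta|\mathbf y,b)=\frac{p(\mathbf y|\theta)^b p(\theta)}{m(\mathbf y|b)},\qquad m(\mathbf y|b)=\int_\Theta p(\mathbf y|\theta)^b p(\theta)\,d\theta .$$

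The marginal likelihood $m(\mathbf y)=m(\mathbf y|1)$ satisfies $\ln m(\mathbf y)=\int_0^1\mathcal U(b)\,db$, where $\mathcal U(b)$ is the mean of $\mathcal L_n$ under $p(\theta|\mathbf y,b)$.

Let $h$ map the interior of $\Theta$ one-to-one onto $\mathbb R^q$. Given posterior draws $\theta_1,\dots,\theta_J$, put $\phi_j=h(\theta_j)$ and let $\bar\phi$ be their average. LWY form

$$\phi^{tr}_{b,j}=\bar\phi+b^{-1/2}(\phi_j-\bar\phi).\tag{1}$$

For $b>1/n$, the estimate $\widehat{\mathcal U}(b)$ averages the log-likelihood over these points with self-normalized importance weights. For $b\le1/n$, it averages over $J_0$ prior draws with weights proportional to $p(\mathbf y|\theta)^b$. On a grid $0=b_0<\dots<b_S=1$, the estimator is

$$\widehat{\ln m}_{TI\text{-}LWY}=\sum_{s=0}^{S-1}(b_{s+1}-b_s)\frac{\widehat{\mathcal U}(b_s)+\widehat{\mathcal U}(b_{s+1})}{2}.\tag{2}$$

### 2.2. Discussion

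Rule (1) presumes that the posterior has width $n^{-1/2}$ in every direction. Under singular information some directions are wider, and (1) stretches them too far. Changing the exponents corrects this. A second problem is that the posterior may lie close to a curved surface, which a linear map cannot thicken. The question is when a reparameterization can straighten that surface.

## 3. A general class of rescaling approaches

### 3.1. Rescaling schemes

**Definition 3.1.** A *rescaling scheme* specifies, for each $n$, a one-to-one $C^2$ map $h$ from the interior of $\Theta$ into $\mathbb R^q$ and an invertible affine map $T$ of $\mathbb R^q$. On each compact subset of the interior, $\|\nabla h\|$, $\|(\nabla h)^{-1}\|$ and $\|\nabla^2h\|$ are bounded by a nonrandom constant that does not depend on $n$. Both maps may depend on $b$, the data, the true model and a pilot simulation, but not on the $J$ draws to be transformed.

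Any fixed $C^2$ diffeomorphism is an allowed $h$, including the logarithmic and tangent maps used by LWY. No bound is imposed on $T$.

Let $f_b$ be the density of $h(\theta)$ under the power posterior, extended by zero to $\mathbb R^q$. The transformed draws $T\phi_j$ receive the weights

$$w(\phi)=\frac{|\det T|\,f_b(\phi)}{f_1(T^{-1}\phi)},\qquad \bar w=\frac1J\sum_{j=1}^Jw(T\phi_j).\tag{3}$$

We set $w=0$ where $f_b=0$, and $w=\infty$ where only the denominator vanishes.

**Definition 3.2.** The transformed draws *cover* the power posterior if

$$\frac1J\sum_{j=1}^J w(T\phi_j)\psi_n(T\phi_j)-\int\psi_nf_b\xrightarrow{p}0$$

for all data-dependent functions $\psi_n$ with $\int\psi_n^2f_b=O_p(1)$.

A collection of draws *misses* the power posterior if, for every $\tau>0$, there are sets $B_n$ determined by the data and the scheme with the following property. For large $n$, with probability at least $1-\tau$, the set $B_n$ has power posterior mass at least $1-\tau$ and contains none of the draws.

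**Remark 3.1.** Covering gives $\bar w\xrightarrow{p}1$, so it also validates self-normalized averages. Missing gives $\bar w\xrightarrow{p}0$, because the contribution to $\bar w$ from outside $B_n$ has conditional mean at most $\tau$.

### 3.2. Ratio algorithm

The function $\tilde f_b=m(\mathbf y|b)f_b$ can be evaluated from the likelihood, the prior and the Jacobian of $h$. A single rescaling therefore yields an estimator.

**Ratio Algorithm**

1. Set $b=1/n$ and choose $(h,T)$.
2. Let $\widehat m_0$ be the average of $p(\mathbf y|\theta)^b$ over $J_0$ prior draws.
3. From $J$ posterior draws, compute $\widehat\rho=J^{-1}|\det T|\sum_j\tilde f_b(T\phi_j)/\tilde f_1(\phi_j)$.
4. Report $\widehat{\ln m}_R=\ln\widehat m_0-\ln\widehat\rho$.

**Remark 3.2.** We have $\widehat\rho=\bar w\,m(\mathbf y|b)/m(\mathbf y)$. Under the assumptions below, $p(\mathbf y|\theta)^{1/n}$ varies over $\Theta$ by an $O_p(1)$ factor. Hence, if $J_0\to\infty$,

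$$\widehat{\ln m}_R-\ln m(\mathbf y)=-\ln\bar w+o_p(1).\tag{4}$$

Covering makes this estimator consistent, and missing sends its error to $+\infty$.

## 4. Asymptotic properties

### 4.1. Assumptions and the original algorithm

**Assumption 1.** $\Theta$ is compact and convex, and $\theta^0$ is an interior point. The prior density is bounded above and away from zero on $\Theta$.

**Assumption 2.** There is a continuous function $K$ on $\Theta$, infinitely differentiable near $\theta^0$, with $K(\theta^0)=0$ and $K(\theta)\ge c\|\theta-\theta^0\|^L$ for some integer $L$.

**Assumption 3.** Put $D_n(\theta)=\mathcal L_n(\theta^0)-\mathcal L_n(\theta)$. There are a constant $a\ge1$ and nonnegative statistics $\xi_n=O_p(1)$ such that

$$a^{-1}nK(\theta)-\xi_n\le D_n(\theta)\le a\,nK(\theta)+\xi_n\qquad\text{for all }\theta\in\Theta .$$

The *corank* of the model is $r=q-\operatorname{rank}\nabla^2K(\theta^0)$.

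**Remark 4.1.** Typically $K$ is the Kullback–Leibler divergence per observation, and its Hessian is the information matrix. For analytic $K$ with a unique zero, Assumption 2 follows from the Łojasiewicz inequality. Assumption 3 holds whenever $|D_n-nK|\le O_p(1)\sqrt{nK}$ uniformly in $\theta$. Section 5 verifies it for Gaussian models with a nonlinear mean.

The first theorem concerns the published algorithm, including its centering at $\bar\phi$.

**Theorem 4.1.** *Let Assumptions 1–3 hold with $r\ge1$, and let $h$ be a fixed $C^2$ diffeomorphism from the interior of $\Theta$ onto $\mathbb R^q$. Suppose $J_0\to\infty$ and $2\le J\le n^{r/4-\varepsilon}$, where $0<\varepsilon<r/4$. For any sequence of grids, with probability tending to one,*

$$\widehat{\ln m}_{TI\text{-}LWY}-\ln m(\mathbf y)\le-n^{\varepsilon/(2q)} .$$

**Remark 4.2.** This does not conflict with the consistency theorem of LWY, which fixes $n$ and assumes a nonsingular Hessian.

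### 4.2. Upper bounds

**Theorem 4.2.** *Let Assumptions 1–3 hold with $r\le2$. There are a $C^\infty$ reparameterization $h$ with $h(\theta^0)=0$ and exponents $\kappa_1,\dots,\kappa_q\in(0,1/2]$, none depending on $n$ or the data, with the following property. Put*

$$T=\operatorname{diag}(b^{-\kappa_1},\dots,b^{-\kappa_q}).$$

*Suppose that $J\to\infty$ if $r\le1$, and that $J/\ln n\to\infty$ if $r=2$. Then the transformed draws cover the power posterior along every sequence $b\in[1/n,1]$. The resulting self-normalized estimate of $\mathcal U(b)$ has error $o_p(1/b)$. If also $J_0\to\infty$, then $\widehat{\ln m}_R-\ln m(\mathbf y)\xrightarrow{p}0$.*

**Theorem 4.3.** *Let Assumptions 1–3 hold with $r\ge3$, and let $1\le nb=O(1)$. There are a fixed $C^\infty$ reparameterization and nonrandom diagonal maps $T$ such that the transformed draws cover the power posterior whenever*

$$\frac{J}{n^{(r-2)/4}\ln n}\to\infty .$$

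### 4.3. Lower bounds

Fix $2\le r\le q$ and an odd integer $k\ge3$. Write $\theta=(u,v)\in[-1,1]^{q-r}\times[-1,1]^r$, with the uniform prior and true value $\theta^0=0$. Model $M(q,r,k)$ has independent observations $y_i\sim N(\mu(\theta),I_{q+1})$, where

$$\mu(\theta)=\big(u,\;Q(v),\;v_1^k,\dots,v_r^k\big),\qquad Q(v)=v_1v_2+v_3^2+\dots+v_r^2 .\tag{5}$$

The map $\mu$ is one-to-one, so every parameter value is identified. Define

$$\Gamma_n=\begin{cases}\ln n,&r=2,\\ n^{(r-2)\left(\frac14-\frac1{2k}\right)},&r\ge3.\end{cases}$$

**Theorem 4.4.** *Model $M(q,r,k)$ satisfies Assumptions 1–3 with corank $r$.*

*(i) Let $b\in[1/n,1]$ and $J\,(nb)^{(2q-r)^2}=o(\Gamma_n)$. Then the transformed draws of every rescaling scheme miss the power posterior. In particular, if $J=o(\Gamma_n)$ and $J_0\to\infty$, then $\widehat{\ln m}_R-\ln m(\mathbf y)\xrightarrow{p}+\infty$ for every scheme.*

*(ii) If $1\le nb=O(1)$ and $J/\Gamma_n\to\infty$, then the transformed draws of some scheme cover the power posterior.*

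**Remark 4.3.** The case $r=2$ shows that the logarithm in Theorem 4.2 is necessary. Taking $k$ large shows that the exponent in Theorem 4.3 cannot be lowered, for any $q\ge r\ge3$.

One could switch to prior draws at a power larger than $1/n$. This does not give a subpolynomial budget, because a band of powers is out of reach of both proposals.

**Corollary 4.1.** *In $M(q,r,k)$ with $r\ge3$, there is $\zeta>0$ with the following property. If $J,J_0\le n^{\zeta}$ and $n^{9\zeta}\le nb\le n^{10\zeta}$, then the prior draws miss the power posterior, and so do the transformed draws of every scheme.*

**Remark 4.4.** At $b=1/n$, the proof of Theorem 4.4(i) uses one property of $f_b$: nearly all its mass lies in a set of bounded diameter on which $f_b$ is bounded. Every fixed density has this property. So in $M(q,r,k)$ the estimator of Gelfand and Dey (1994) is also inconsistent when $J=o(\Gamma_n)$, if its weighting density is an affine image of a fixed density and is chosen independently of the draws. This holds in any coordinates allowed by Definition 3.1. It includes the truncated normal of Geweke (1999), with a fixed truncation level, and the uniform density on an ellipsoid of Metodiev et al. (2023), when these are fitted on a separate sample.

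## 5. Examples

Let $y_i\sim N(\mu(\theta),I)$ with $\mu(\theta^0)=0$, and put $K=\|\mu\|^2/2$. Then $D_n=nK-\sqrt n\,e'\mu$, where $e=n^{-1/2}\sum_iy_i$ is standard normal. Since

$$|\sqrt n\,e'\mu|\le\|e\|\sqrt{2nK}\le nK/2+\|e\|^2,\tag{6}$$

Assumption 3 holds with $a=2$ and $\xi_n=\|e\|^2$.

### 5.1. A parabolic ridge

Take $\mu(\theta)=(\theta_1-\theta_2^2,\theta_2^3)$ on $[-1,1]^2$, with the uniform prior and $\theta^0=0$. The corank is one, so the error of (2) diverges when $2\le J\le n^{1/4-\varepsilon}$. The map $h(\theta)=(\theta_1-\theta_2^2,\theta_2)$ turns $K$ into $(\phi_1^2+\phi_2^6)/2$. The proof of Theorem 4.2 then applies with $T=\operatorname{diag}(b^{-1/2},b^{-1/6})$, and any $J\to\infty$ suffices.

### 5.2. A conical ridge

In $M(q,r,k)$ with $r\ge3$, the posterior of $v$ occupies a thin layer around the cone $Q=0$, out to distance $n^{-1/(2k)}$ from its vertex. A change of coordinates with bounded second derivatives is nearly linear on that scale, so it cannot flatten the cone.

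Put $Z_n(b)=\int e^{-bD_n(\theta)}p(\theta)\,d\theta$ and

$$\lambda_k=\frac{q-r+1}{2}+\frac{r-2}{2k}.$$

By (A.9) below, $Z_n(b)\asymp(1+nb)^{-\lambda_k}$ for $0\le b\le2$ when $\xi_n$ is bounded.

Run SS with $J$ exact draws at each power, on the grid $b_0=0$, $b_s=2^{s-S}$, where $S=\lceil\log_2n\rceil+1$. A single term in the estimate of the $s$th ratio has relative second moment

$$\frac{Z_n(2b_{s+1}-b_s)Z_n(b_s)}{Z_n(b_{s+1})^2}\le C.$$

The product of the estimated ratios is unbiased, with relative variance at most $(1+C/J)^S-1$. Thus SS is consistent with any total budget that outgrows $(\ln n)^2$. The Ratio Algorithm needs order $\Gamma_n$ under every scheme.

Averaging the likelihood over prior draws has relative variance $O_p(n^{\lambda_k}/J_0)$. For $q=r\ge5$ and large $k$ we have $n^{\lambda_k}=o(\Gamma_n)$, so even this method needs fewer draws than the best rescaling to $b=1/n$.

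## 6. Concluding remarks

Rescaling posterior draws does not depend on asymptotic normality. Under Assumptions 1–3 it extends to every model of corank at most two, at a cost that is at most logarithmic in $n$. From corank three onward, the worst-case cost of reaching $b\asymp1/n$ is polynomial, with exponent $(r-2)/4$.

The maps in the upper bounds are built from $K$ and $\theta^0$, and we have not studied how to estimate them. The lower bounds concern one affine map per power and coordinates with bounded second derivatives. They do not exclude mixtures of maps, rougher coordinates, or other uses of the draws. We have not optimized the exponent $(2q-r)^2$ in Theorem 4.4, and the exact cost at intermediate powers remains open for $r\ge3$.

## Appendix A

Since $\xi_n=O_p(1)$, it suffices to fix $\bar\xi$ and argue conditionally on data with $\xi_n\le\bar\xi$, and on any pilot simulation. Constants may depend on $\bar\xi$, the model and the bounds in Definition 3.1, but not on $n$, $b$ or $T$. We define $Z_n(b)$ as in Section 5.2 and put

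$$t=nb,\qquad \nu=q/2-r/4 .$$

Let $\Theta_0$ be a closed ball around $\theta^0$ in the interior of $\Theta$.

We use two classical results. The first is the splitting lemma (Gromoll and Meyer, 1969). It gives smooth local coordinates $(u,v)\in\mathbb R^{q-r}\times\mathbb R^r$, centered at $\theta^0$, in which

$$K=\|u\|^2+F(v),\qquad F(v)=O(\|v\|^3).\tag{A.1}$$

Here $F(v)\ge c\|v\|^L$. So when $r\ge1$, $F$ vanishes to a finite even order, which is at least four. Integrating over $\|u\|\le ct^{-1/2}$, $\|v\|\le ct^{-1/4}$ gives, for $b\in[1/n,1]$,

$$Z_n(b)\ge ct^{-\nu},\qquad p(\theta|\mathbf y,b)\le Ct^{\nu}e^{-tK(\theta)/a}.\tag{A.2}$$

In particular, the posterior mass outside any fixed neighborhood of $\theta^0$ is at most $Ce^{-cn}$.

The second is the van der Corput sublevel estimate (see Carbery et al., 1999). If $f$ is $C^j$ on an interval, $j\ge1$, and $|f^{(j)}|\ge A$ there, then

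$$\operatorname{vol}\{|f|\le\epsilon\}\le C_j(\epsilon/A)^{1/j}.\tag{A.3}$$

### A.1. Proof of Theorem 4.1

Put $\widehat D_s=\mathcal L_n(\theta^0)-\widehat{\mathcal U}(b_s)$. This is a weighted average of values of $D_n$, so $\widehat D_s+\xi_n\ge0$. Let $b_*=n^{-1+\varepsilon/q}$. We claim that

$$\widehat D_s+\xi_n\ge cn\tag{A.4}$$

with probability $1-o(1)$, uniformly over nodes $b_s\le b_*$.

If $b_s\le1/n$, the weights have bounded ratios. The left side of (A.4) is then at least $cn$ times the average of $K$ over the prior draws, and the law of large numbers applies.

Suppose $1/n<b_s\le b_*$. Given the other draws, (1) multiplies $\phi_j$ by

$$b_s^{-1/2}(1-1/J)+1/J\ge b_s^{-1/2}/2$$

and adds a constant. So $\phi^{tr}_{b_s,j}\in h(\Theta_0)$ confines $\phi_j$ to a set of volume at most $Cb_*^{q/2}$. By (A.2), the probability that this happens for some $j$ is at most

$$CJ\big(b_*^{q/2}n^\nu+e^{-cn}\big)=O(n^{-\varepsilon/2}).$$

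Otherwise $K\ge c$ at every transformed draw, and (A.4) follows.

The trapezoidal weights in (2) are nonnegative and sum to one. Those of the nodes $b_s\le b_*$ sum to at least $b_*/2$. By Markov's inequality, with probability tending to one, nodes satisfying (A.4) carry at least half of this latter weight. Then

$$\mathcal L_n(\theta^0)-\widehat{\ln m}_{TI\text{-}LWY}\ge cn^{\varepsilon/q}-\xi_n .$$

Finally, $\mathcal L_n(\theta^0)-\ln m(\mathbf y)=-\ln Z_n(1)\le\nu\ln n+C$. Subtracting proves the theorem. ∎

### A.2. Two lemmas

The first lemma is the truncation argument of Chatterjee and Diaconis (2018).

**Lemma A.1.** *If $\int\psi^2f_b\le1$ and $W>0$, then, with the expectation taken over the draws,*

$$E\Big|\frac1J\sum_j(w\psi)(T\phi_j)-\int\psi f_b\Big|\le\sqrt{W/J}+2\Big(\int_{w>W}f_b\Big)^{1/2}.$$

*Proof.* The average of $w\psi1\{w\le W\}$ is unbiased for $\int_{w\le W}\psi f_b$ and has variance at most $W/J$. The remaining parts of the average and of the integral each have expected absolute value at most $\int_{w>W}|\psi|f_b$. Apply the Cauchy–Schwarz inequality. ∎

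Write $|\kappa|=\sum_i\kappa_i$ and $b^\kappa\phi=(b^{\kappa_i}\phi_i)_i$, where subscripts now index coordinates. Put $\ell_n=1$ if $r\le1$ and $\ell_n=\ln n$ if $r=2$.

**Lemma A.2.** *Let $r\le2$. One can choose the coordinates $\phi=(u,v)$ in (A.1), exponents $\kappa_i\in(0,1/2]$, a number $\eta>0$, and a function $K^*(\phi)=\max_\alpha|\phi^\alpha|$ as follows. The maximum is over finitely many monomials, which include a pure power of each coordinate and satisfy $\kappa'\alpha\ge1$. For every sufficiently small cube $\mathcal N$ centered at zero, with $V(\epsilon)=\operatorname{vol}\{\phi\in\mathcal N:K^*\le\epsilon\}$:*

*(a) $K\le CK^*$ on $\mathcal N$;*

*(b) $V(1/n)\le Cn^{-|\kappa|}\ell_n$ for $n\ge2$;*

*(c) $\int_{\mathcal N}(1+tK^*)^\eta e^{-tK}\le CV(1/t)$ for all $t>0$.*

*Proof.* The condition $\kappa'\alpha\ge1$ implies, for $0<b\le1$,

$$K^*(b^\kappa\phi)\le bK^*(\phi),\qquad V(b\epsilon)\ge b^{|\kappa|}V(\epsilon).\tag{A.5}$$

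We take $K^*=\max\{u_1^2,\dots,u_{q-r}^2,F^*(v)\}$ and give each $u_i$ the exponent $1/2$. Then $V$ factorizes, and the integral in (c) is bounded by a product of the corresponding integrals. So it suffices to treat $F$.

The case $r=0$ is immediate. If $r=1$, then $F\asymp|v|^l$ for some $l\ge4$, and we use $F^*=|v|^l$ with exponent $1/l$. Now let $r=2$ and $v=(x,z)$.

*Step 1: choice of coordinates.* This step constructs the superadapted coordinates of Greenblatt (2009). We include the short argument available for a zero of finite order.

The Newton polygon $\mathcal P$ is the convex hull of the sets $\alpha+\mathbb R_+^2$, over the nonzero Taylor coefficients of $F$. Since $F\ge c\|v\|^L$, it has a vertex on each axis within distance $L$ of zero. Hence only finitely many polygons arise as the coordinates vary. Define

$$d=\min\{s:(s,s)\in\mathcal P\},\qquad \omega(\gamma)=\min_{\alpha\in\mathcal P}(\alpha_1+\gamma\alpha_2),$$

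$$I=\{\gamma>0:\omega(\gamma)=(1+\gamma)d\}.$$

Then $d\ge2$ and $I$ is a nonempty compact interval. Choose coordinates that maximize $d$. Among these, choose coordinates for which $I$ is maximal under inclusion.

Let $F_\gamma$ be the sum of the Taylor terms with $\alpha_1+\gamma\alpha_2=\omega(\gamma)$. If it is not a monomial, then $\gamma=i/j$ in lowest terms and

$$F_\gamma=c_0x^Az^B\prod_l(z^j-c_lx^i)^{e_l},$$

with distinct nonzero complex numbers $c_l$. We claim that $e_l<d$ whenever $c_l$ is real.

Suppose instead that $c_l$ is real and $e_l\ge d$. Let $E$ be the sum of all the multiplicities. Because $(d,d)\in\mathcal P$,

$$jA+iB+ijE\le(i+j)d .$$

As $E\ge d$, this forces $ij\le i+j$, so $i=1$ or $j=1$. After exchanging $x$ and $z$ if necessary, $j=1$. The display then gives $A+iB\le d$.

The edge belonging to $F_\gamma$ runs from $(A,B+E)$ to $(A+iE,B)$. Since $A\le d\le B+E$ and $B\le d\le A+iE$, it meets the diagonal, necessarily at $(d,d)$. Thus $i\in I$. If $(d,d)$ is the lower endpoint, then $i=1$, and another exchange makes it the upper endpoint. We may therefore assume that it is not the lower endpoint, which means that $i=\max I$.

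Now use $z-c_lx^i$ as the second coordinate. This leaves $\omega(\gamma)$ unchanged for every $\gamma\le i$. The new value of $d$ is at least $\omega(i)/(1+i)=d$, so it equals $d$ by maximality. Hence $(d,d)$ lies on the new face of weight $i$.

The new $F_i$ is divisible by the $e_l$th power of the second coordinate, so $(d,d)$ is the lowest point of that face. The new interval therefore contains $I$ and also some numbers larger than $i$. This contradicts maximality and proves the claim.

*Step 2: parts (a) and (b).* Let $F^*(v)=\max|v^\alpha|$ over the vertices of $\mathcal P$. Pick $\gamma\in I$ and use the exponents $(1,\gamma)/((1+\gamma)d)$. They sum to $1/d$ and satisfy $\kappa'\alpha\ge1$ on $\mathcal P$.

Near zero, $|v^\alpha|\le F^*(v)$ for every $\alpha\in\mathcal P$, and $F^*(v)\ge c\|v\|^L$. Taylor's theorem gives (a). Also $|xz|^d\le F^*$, which gives (b).

*Step 3: part (c).* Let $d_0\ge1$ be the largest integer strictly below $d$. For $\rho=(\rho_1,\rho_2)$ with nonzero entries, define on $[1,2]^2$

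$$G_\rho(x,z)=F(\rho_1x,\rho_2z)/F^*(\rho).$$

The terms of degree at most $L$ have bounded coefficients, and the Taylor remainder tends to zero in every $C^j$ norm as $\rho\to0$. So each sequence $\rho\to0$ has a subsequence along which $G_\rho$ converges, in every $C^j$ norm, to a polynomial $G$. A vertex attaining $F^*(\rho)$ contributes a nonzero term to $G$.

If $G$ has two or more terms, then $|\rho_2|\asymp|\rho_1|^\gamma$ for some $\gamma>0$. In that case $G$ is a nonzero multiple of $F_\gamma(a_1x,a_2z)$ with $a_1a_2\ne0$. By Step 1, its roots in $z$ on $[1,2]^2$ have multiplicity at most $d_0$. If $G$ is a monomial, it has no roots there. It follows that, for all small $\rho$,

$$\sum_{j=0}^{d_0}|\partial_z^jG_\rho|\ge c\quad\text{on }[1,2]^2 .$$

The next derivative is uniformly bounded. Each segment in the $z$ direction can thus be split into boundedly many intervals, on each of which one of these derivatives stays away from zero. By (A.3), $\operatorname{vol}\{G_\rho\le\epsilon\}\le C\epsilon^{1/d_0}$. Hence

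$$\int_{[1,2]^2}e^{-sG_\rho}\le C(1+s)^{-1/d_0}\qquad(s>0).$$

Fix $0<\eta<1/d_0-1/d$. Up to a null set, a small square around zero is tiled by dyadic rectangles, on each of which $F^*$ varies by a bounded factor. Let $V_F$ be the analogue of $V$ for $F^*$. Summing over the rectangles gives

$$\int(1+tF^*)^\eta e^{-tF}\le C\int(1+tF^*)^{\eta-1/d_0}\le C\sum_{j\ge0}2^{j(\eta-1/d_0)}V_F(2^j/t).$$

As in (A.5), $V_F(2^j/t)\le2^{j/d}V_F(1/t)$. The series converges, which proves (c). ∎

### A.3. Proof of Theorem 4.2

Let $h_0$ be the local chart of Lemma A.2 and $h_1$ its affine approximation at $\theta^0$. Take a smooth, compactly supported $\chi$ that equals one near zero, and put

$$h=h_1+\chi\big((\theta-\theta^0)/\delta\big)(h_0-h_1).\tag{A.6}$$

Its derivative differs from that of $h_1$ by $O(\delta)$. For small $\delta$, it is therefore a diffeomorphism of $\mathbb R^q$ that agrees with $h_0$ near $\theta^0$. Choose $\mathcal N$ within the image of that neighborhood.

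By (A.5), $V(1/t)\ge ct^{-|\kappa|}$ for $t\ge1$, and changing $t$ by a constant factor changes $V(1/t)$ by a bounded factor. Outside $\mathcal N$ we have $K\ge c$, so that region contributes at most $Ce^{-ct}$ to the unnormalized integrals below. Parts (a) and (c) of Lemma A.2 and Assumption 3 now give

$$Z_n(b)\asymp V(1/t),\qquad f_b\le\frac{C}{V(1/t)},\qquad\int(1+tK^*)^\eta f_b\le C .$$

Fix $M\ge1$. The set $\{tK^*>M\}$ has $f_b$-mass at most $CM^{-\eta}$.

Suppose $tK^*(\phi)\le M$. By (A.5), the point $\phi'=T^{-1}\phi=b^\kappa\phi$ satisfies $K^*(\phi')\le M/n$. Since $K^*$ includes a pure power of each coordinate, $\phi'\in\mathcal N$ for large $n$, uniformly in $b$. Part (a) then yields $f_1(\phi')\ge ce^{-CM}/V(1/n)$. By part (b),

$$w(\phi)\le Ce^{CM}b^{-|\kappa|}\frac{V(1/n)}{V(1/t)}\le Ce^{CM}\ell_n .$$

The bound in Lemma A.1 is thus at most

$$(Ce^{CM}\ell_n/J)^{1/2}+CM^{-\eta/2},$$

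uniformly in $b\in[1/n,1]$. Letting $n\to\infty$ and then $M\to\infty$ proves covering.

For $\psi_n=bD_n\circ h^{-1}$ we have $\int\psi_n^2f_b\le C\int_\Theta e^{-tK/(2a)}/V(1/t)\le C$. Covering, together with $\bar w\xrightarrow{p}1$, gives the statement about $\mathcal U(b)$. The last statement follows from (4). ∎

### A.4. Two more lemmas

**Lemma A.3.** *Let $r\ge3$. One can choose the coordinates in (A.1) and exponents $\kappa_i>0$ such that $nK(n^{-\kappa}\phi)=O(1)$ uniformly on bounded sets, and, for every sufficiently small cube $\mathcal N$ centered at zero,*

$$n^{|\kappa|}\int_{\mathcal N}e^{-nK/a}\le Cn^{(r-2)/4}\ln n\qquad(n\ge2).$$

*Proof.* Let $l\ge4$ be the even order to which $F$ vanishes. After a rotation, write $v=(x,z)\in\mathbb R\times\mathbb R^{r-1}$ with $\partial_x^lF\asymp1$ near zero. By the implicit function theorem, $\partial_x^{l-1}F$ vanishes on a smooth graph over $z$. Shifting $x$ by that graph (the Tschirnhaus transformation), we may assume $\partial_x^{l-1}F(0,z)=0$.

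Put $a_j(z)=\partial_x^jF(0,z)$, and let $\operatorname{ord}a_j$ be its order of vanishing at zero. Define

$$\varrho(z)=\max_{0\le j\le l-2}|a_j(z)|^{1/(l-j)},\qquad\gamma=\min_{0\le j\le l-2}\frac{\operatorname{ord}a_j}{l-j}.$$

We have $\gamma\ge1$ because $F$ vanishes to order $l$, and $\gamma<\infty$ because $a_0\ge c\|z\|^L$.

Taylor's theorem gives $F\le C(|x|+\|z\|^\gamma)^l$. The first assertion therefore holds with exponent $1/2$ for each $u_i$, $1/l$ for $x$, and $1/(l\gamma)$ for each $z_i$.

Apply (A.3) to an $a_j$ attaining $\gamma$, along a direction in which its leading Taylor form is nonzero. This gives

$$\operatorname{vol}\{z:\varrho(z)\le s\}\le Cs^{1/\gamma}.\tag{A.7}$$

Next fix a small $(x,z)$ and put

$$\sigma=\max_{0\le j\le l-2}|\partial_x^jF(x,z)|^{1/(l-j)},\qquad A=|\partial_x^{l-1}F(x,z)| .$$

We claim that $\varrho(z)\le C\sigma$. Since $F\ge0$ and $l-1$ is odd, one choice of sign gives

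$$0\le F(x\pm\delta A,z)\le\sum_{j\le l-2}\sigma^{l-j}(\delta A)^j-\frac{\delta^{l-1}A^l}{(l-1)!}+C\delta^lA^l .$$

For a small fixed $\delta$, this implies $A\le C\sigma$. Also $A\asymp|x|$, so $|x|\le C\sigma$. Expanding $\partial_x^jF(0,z)$ around $x$ now gives $|a_j(z)|\le C\sigma^{l-j}$, which proves the claim.

Thus every small $x$ belongs to one of the sets $\{|\partial_x^jF|\ge c\varrho^{l-j}\}$, $0\le j\le l-2$. By Rolle's theorem and $\partial_x^lF\ne0$, each of these sets is a union of boundedly many intervals.

Let $s>0$. If $s/\varrho$ is below a small constant, the set with $j=0$ does not meet $\{F\le s^l\}$. Applying (A.3) on the other sets gives

$$\operatorname{vol}\{x:F\le s^l\}\le C\sum_{j=1}^{l-2}\varrho\,(s/\varrho)^{l/j}\le Cs\,(s/\varrho)^{2/(l-2)} .$$

For every $s$, the same length is at most $Cs$, by (A.3) with $j=l$. So it is at most $Cs\min\{1,(s/\varrho)^\beta\}$, where

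$$\beta=\min\{1/\gamma,\;2/(l-2)\}.$$

Integrate over $z$, using (A.7) on dyadic ranges of $\varrho$. The result is

$$\operatorname{vol}\{F\le s^l\}\le Cs^{1+\beta}\ln(2+1/s).$$

Hence $\int e^{-nF/a}\le Cn^{-(1+\beta)/l}\ln n$. The integral over $u$ contributes $Cn^{-(q-r)/2}$. The quantity in the lemma is therefore at most $Cn^\Delta\ln n$, with

$$\Delta=\frac1l\Big(\frac{r-1}{\gamma}-\beta\Big).$$

If $\beta=1/\gamma$, then $\Delta=(r-2)/(l\gamma)\le(r-2)/4$. Otherwise $\beta=2/(l-2)<1$, so $l\ge6$. For $l=6$ we get $\Delta\le(2r-3)/12$, and for $l\ge8$ we get $\Delta\le(r-1)/8$. Both bounds are at most $(r-2)/4$ when $r\ge3$. ∎

The last lemma is the core of the lower bound. It says that, in any allowed coordinates, a box much larger in volume than $\epsilon^{2\nu}$ lies mostly outside $\{K\le\epsilon^2\}$.

**Lemma A.4.** *Consider $M(q,r,k)$ and a rescaling scheme. Put $E_\epsilon=h(\{K\le\epsilon^2\})$. There are constants $\epsilon_0$ and $C$ such that, for $\epsilon\le\epsilon_0$ and every rectangular box $R$, of any position and orientation,*

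$$\frac{\operatorname{vol}(R\cap E_\epsilon)}{\operatorname{vol}R}\le C\Big(\frac{\epsilon^{2\nu}}{\operatorname{vol}R}\Big)^{1/(16\nu)}.\tag{A.8}$$

*Proof.* Rotate the $\phi$ coordinates so that $R$ is parallel to the axes. By the inverse function theorem, $g=h^{-1}$ is defined on a ball of fixed radius around $\phi^0=h(0)$. On that ball, $\nabla g$, $(\nabla g)^{-1}$ and $\nabla^2g$ are uniformly bounded.

Let $\mathcal C$ be the axis-parallel cube centered at $\phi^0$ with a small fixed side $\delta$, chosen below. Take $\epsilon_0$ so small that $\{K\le\epsilon_0^2\}\subset\Theta_0$ and $E_{\epsilon_0}$ lies in the ball inscribed in $\mathcal C$. The claimed bound on $\operatorname{vol}(R\cap E_\epsilon)$ increases with $\operatorname{vol}R$, so we may replace $R$ by $R\cap\mathcal C$. Let its sides be $s_1,\dots,s_q$.

Write $g=(g_u,g_v)$ and $f=Q\circ g_v$. On $E_\epsilon$, both $|f|$ and $\|g_u\|$ are at most $2\epsilon$. Consider the bordered Hessian

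$$H=\begin{pmatrix}\nabla^2f&(\nabla g_u)'\\ \nabla g_u&0\end{pmatrix},$$

a square matrix of size $2q-r=4\nu$ with bounded entries. Since $\nabla Q(0)=0$,

$$|\det H(\phi^0)|=(\det\nabla g(\phi^0))^2\,|\det\nabla^2Q|\ge c .$$

Expanding the determinant, we find a permutation $\pi$ with $|H_{i,\pi(i)}(\phi^0)|\ge2c_1$ for every $i$, where $c_1>0$ is a constant.

Second derivatives of $g$ enter $H$ only through products with $\nabla Q(g_v)$, which is $O(\delta)$ on $\mathcal C$. Hence $H-H(\phi^0)=O(\delta)$ there. Choose $\delta$ so that $|H_{i,\pi(i)}|\ge c_1$ throughout $\mathcal C$.

Set $s_i=1$ for $i>q$. Then $\prod_is_is_{\pi(i)}=(\operatorname{vol}R)^2$. So some pair $(i,j)$ with $j=\pi(i)$ satisfies

$$s_is_j\ge A:=(\operatorname{vol}R)^{1/(2\nu)} .$$

This entry is not in the zero block of $H$. There are three cases.

1. The entry is a first derivative of a component of $g_u$. By (A.3), the fraction of $R$ in $E_\epsilon$ is at most $C\epsilon/A$.
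2. The entry is $\partial_i^2f$. By (A.3), the fraction is at most $C(\epsilon/A)^{1/2}$.
3. The entry is $\partial_i\partial_jf$ with $i\ne j$.

In the third case we use a rectangle argument of the kind found in Carbery et al. (1999). Fix the other coordinates, and let $\alpha$ be the fraction of the resulting two-dimensional section of $R$ that lies in $E_\epsilon$. Choose $x,x'$ on its $i$th side and $z,z'$ on its $j$th side, independently and uniformly.

By two applications of the Cauchy–Schwarz inequality, all four corners lie in $E_\epsilon$ with probability at least $\alpha^4$. When they do, integrating $\partial_i\partial_jf$ over the rectangle gives $c_1|x-x'||z-z'|\le8\epsilon$. Then $|x-x'|/s_i$ or $|z-z'|/s_j$ is at most $C(\epsilon/A)^{1/2}$. This event has probability at most $C(\epsilon/A)^{1/2}$, so $\alpha\le C(\epsilon/A)^{1/8}$.

A fraction never exceeds one, so in all three cases it is at most $C(\epsilon/A)^{1/8}$. This is (A.8). ∎

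### A.5. Proof of Theorem 4.3

Extend the chart of Lemma A.3 by (A.6), and put $T=\operatorname{diag}(n^{\kappa_i})$. The set $h(\Theta)$ is bounded. So for large $n$ its preimage under $T$ lies in $\mathcal N$, and $nK\le C$ on that preimage. There $f_1\ge c/Z_n(1)$. Since $nb=O(1)$, we also have $f_b\le C$. Therefore, everywhere,

$$w\le Cn^{|\kappa|}Z_n(1)\le Cn^{(r-2)/4}\ln n .$$

Lemma A.1 completes the proof. ∎

### A.6. Proof of Theorem 4.4

Here $2K=\|u\|^2+Q(v)^2+\sum_iv_i^{2k}$. So Assumption 2 holds with $L=2k$, and the corank is $r$. Assumption 1 is clear, and Assumption 3 follows from (6).

*Volumes.* We first show that, for small $s$,

$$\operatorname{vol}\{K\le s\}\asymp s^{\lambda_k}\quad(r\ge3),\qquad \operatorname{vol}\{K\le s\}\ge cs^\nu\ln(1/s)\quad(r=2).\tag{A.9}$$

Put $\epsilon=s^{1/2}$ and $\rho=s^{1/(2k)}$, so that $\epsilon=o(\rho^2)$. Up to changing $s$ by constant factors, $\{K\le s\}$ is the set where $|u_i|\le\epsilon$, $|Q|\le\epsilon$ and $|v_i|\le\rho$ for all $i$. The $u$ coordinates contribute order $\epsilon^{q-r}$.

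For $r=2$, the region $\epsilon/\rho\le v_1\le\rho$, $|v_2|\le\epsilon/v_1$ has area $2\epsilon\ln(\rho^2/\epsilon)$. This gives the second part of (A.9).

For $r\ge3$, take $v_1\in[\rho/2,\rho]$ and $\sum_{i\ge3}v_i^2\le\rho^2/4$. Then $|Q|\le\epsilon$ defines an interval of values of $v_2$ inside $[-\rho,\rho]$, of length at least $2\epsilon/\rho$. The volume in $v$ is thus at least $c\epsilon\rho^{r-2}$.

Conversely, $Q$ is homogeneous and $\nabla Q\ne0$ away from zero. So the part of $\{|Q|\le\epsilon\}$ with $\sigma/2\le\|v\|\le\sigma$ has volume at most $C\epsilon\sigma^{r-2}$. Summing over dyadic $\sigma\le C\rho$ gives the matching upper bound, and proves (A.9).

It follows that

$$Z_n(1)\ge cn^{-\nu}\Gamma_n,\tag{A.10}$$

and that the reverse inequality holds up to a constant when $r\ge3$.

*Part (i).* Fix $\tau>0$; constants may now depend on $\tau$. By (A.2), the power posterior density is uniformly bounded outside $\Theta_0$. We can therefore choose a compact convex set $\Theta_1\supset\Theta_0$, in the interior of $\Theta$, with power posterior mass at least $1-\tau/2$.

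The set $h(\Theta_1)$ lies in a ball of bounded radius, and $f_b\le Ct^\nu$ on $h(\Theta_1)$. The preimage of that ball under $T$ is an ellipsoid. It lies in a rectangular box $R$ with $\operatorname{vol}R\le C/|\det T|$.

For a small constant $c_\tau$, define $\epsilon$ and $B_n$ by

$$\epsilon^{2\nu}=\min\big\{\epsilon_0^{2\nu},\;c_\tau t^{-16\nu^2}\operatorname{vol}R\big\},\qquad B_n=h(\Theta_1)\setminus TE_\epsilon .$$

By Lemma A.4,

$$\int_{h(\Theta_1)\cap TE_\epsilon}f_b\le Ct^\nu|\det T|\operatorname{vol}(R\cap E_\epsilon)\le Cc_\tau^{1/(16\nu)} .$$

Choose $c_\tau$ to make this at most $\tau/2$. Then $B_n$ has mass at least $1-\tau$.

If a posterior draw $\theta$ is sent into $B_n$, then $h(\theta)\in R$ and $K(\theta)>\epsilon^2$. The event $K(\theta)>\epsilon_0^2$ has probability at most $Ce^{-cn}$. The remaining event can occur only if $\epsilon<\epsilon_0$, and it requires $\theta\in\Theta_0$. In that case $\operatorname{vol}R=c_\tau^{-1}t^{16\nu^2}\epsilon^{2\nu}$. By (A.10), its probability is at most

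$$\frac{C\operatorname{vol}R\;e^{-n\epsilon^2/2}}{Z_n(1)}\le\frac{Ct^{16\nu^2}}{\Gamma_n}\,(n\epsilon^2)^\nu e^{-n\epsilon^2/2}\le\frac{Ct^{16\nu^2}}{\Gamma_n}.$$

This bound does not depend on $T$. Since $16\nu^2=(2q-r)^2$, a union bound shows that, with probability tending to one, none of the $J$ transformed draws lies in $B_n$. The statement about $\widehat{\ln m}_R$ follows from Remark 3.1 and (4).

*Part (ii).* For $r=2$, use Theorem 4.2. For $r\ge3$, let $h$ be the identity and $T(u,v)=(n^{1/2}u,n^{1/4}v)$. Then $nK\le C$ on $T^{-1}\Theta$, so $w\le Cn^\nu Z_n(1)\le C\Gamma_n$. Apply Lemma A.1. ∎

### A.7. Proof of Corollary 4.1

Choose $\zeta\in(0,1/10)$ with

$$\zeta\big(1+10(2q-r)^2\big)<(r-2)\Big(\frac14-\frac1{2k}\Big).$$

The transformed draws then miss by Theorem 4.4(i).

For the prior draws, take $B_n=\{K\le t^{-1/2}\}$. By (A.2), its power posterior mass tends to one. On this set $|Q|\le2t^{-1/4}$. So either $|v_1|\le t^{-1/8}$, or $v_2$ lies in an interval of length at most $4t^{-1/8}$ determined by the other coordinates. The prior mass of $B_n$ is therefore at most $Ct^{-1/8}$, and $J_0t^{-1/8}\le n^{-\zeta/8}\to0$. ∎
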